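# CHATTERING IN OPTIMAL BOUNDED DESIGNS FOR SMOOTHING SPLINES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The equivalent kernel theory of Eggermont and LaRiccia covers all measurable design densities between two positive constants $w_1<1<w_2$. We ask which of these densities is most informative, in the sense of Bayesian D-optimality, and how regular it is. For cubic splines, any such bounds, and all sufficiently small bandwidths, it has infinitely many jumps. Near each endpoint it alternates between $w_2$ and $w_1$ on geometrically shrinking intervals. Between the two accumulation points it is analytic, and the equivalent kernel has a constant diagonal. For every even penalty order and every $w_1$, infinitely many alternations occur at small bandwidths for an open interval of values of $w_2$. For all orders and small bandwidths, we obtain the analytic interior part and the asymptotic value of the diagonal at the endpoints.

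**1. Introduction.** This paper concerns the choice of the coefficient $w$ in the boundary value problem

$$(1.1)\qquad \begin{aligned}&(-h^2)^m u^{(2m)}+wu=f\quad\text{on }(0,1),\\ &u^{(k)}(0)=u^{(k)}(1)=0,\quad m\le k\le 2m-1.\end{aligned}$$

The order $m\ge1$ is an integer, and $h>0$ is the bandwidth. For given constants $0<w_1<1<w_2<\infty$, the coefficient ranges over

$$(1.2)\qquad \mathcal W=\Big\{w\text{ measurable}:\ w_1\le w\le w_2,\ \int_0^1w=1\Big\}.$$

The Green's function $\mathfrak R_{wmh}$ of (1.1) is the reproducing kernel of $W^{m,2}(0,1)$ with the inner product

$$(1.3)\qquad \langle u_1,u_2\rangle_{wmh}=\int_0^1 w\,u_1u_2+h^{2m}\int_0^1u_1^{(m)}u_2^{(m)} .$$

It is also the equivalent kernel of the smoothing spline of degree $2m-1$ with design density $w$. Eggermont and LaRiccia [8] proved that it obeys the size and decay estimates of a convolution kernel, with no smoothness assumption on $w$. One might expect that an experimenter who chooses the design has no use for such generality. This suggests our question: *which member of $\mathcal W$ is the best design, and is it at least piecewise continuous?* For cubic splines and small $h$, it is not.

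*The design problem.* Spread $n$ observations with Gaussian noise of variance $\sigma^2$ according to $w$. Use the integrated Brownian motion prior for which the spline is the posterior mean; see Wahba [15]. If the design is treated as a continuous measure, the posterior precision is $n/\sigma^2$ times (1.3), and the posterior variance at $t$ is $\sigma^2\mathfrak R_{wmh}(t,t)/n$. A Bayesian D-optimal design maximizes the determinant of the precision, or equivalently the Shannon information gained [6].

To define the determinant, give $W^{m,2}(0,1)$ the inner product of the uniform design, and put $k_t=\mathfrak R_{1mh}(t,\cdot)$. Then (1.3) is represented by the operator

$$\mathcal M_w=\mathcal I+\int_0^1(w(t)-1)\,k_t\otimes k_t\,dt\ \succeq\ w_1\mathcal I .$$

The *optimal design* $w_h$ is the solution of

$$(1.4)\qquad \text{maximize}\quad\log\det\mathcal M_w\quad\text{subject to}\quad w\in\mathcal W .$$

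Since $t\mapsto k_t$ is continuous, the injective affine map $w\mapsto\mathcal M_w-\mathcal I$ is continuous on $\mathcal W$ from the weak\* topology to the trace norm. Also, $\log\det$ is strictly concave. Hence $w_h$ exists, is unique, and is symmetric about $1/2$.

Because $\mathcal M_w^{-1}k_t=\mathfrak R_{wmh}(t,\cdot)$, the gradient of the criterion is the diagonal $\mathfrak R_{wmh}(t,t)$. By concavity and the Neyman–Pearson lemma, $w\in\mathcal W$ is optimal if and only if, for some constant $\gamma$,

$$(1.5)\qquad w(t)=w_2\ \text{ where }\mathfrak R_{wmh}(t,t)>\gamma,\qquad w(t)=w_1\ \text{ where }\mathfrak R_{wmh}(t,t)<\gamma .$$

*Earlier work on designs.* Threshold rules such as (1.5) are due to Wynn [16] and Fedorov [9] for finitely many parameters. In polynomial regression they produce finitely many jumps. For smoothing splines, Dette, Melas and Pepelyshev [7] derive related D- and G-criteria and compute designs numerically. Janz, Akhavan and Tsybakov [11] study the growth of the maximal information gain in kernel regression.

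The closest analytic result that we know is that of Aldana, Caillau and Freitas [1]. They maximize the determinant of $-d^2/dx^2+V$, with Dirichlet conditions, by optimal control. The maximizer is a step function under an $L^1$ constraint and a Weierstrass function under an $L^2$ constraint. Their operator corresponds to $m=1$, where (1.4) has a simple solution too; see Remark 1.

*Chattering.* Following an idea of Athans [3], we regard the design as a control in a Riccati equation. An interval on which $\mathfrak R_{wmh}(t,t)=\gamma$ is then a singular arc of order $m$. Fuller [10] discovered that optimal controls can switch infinitely often before entering a singular arc. The junction theorems of [12, 13] explain this for arcs of even order, and Zelikin and Borisov [17] give a general theory.

Those results are local. To bring them to bear on (1.4), one must show that the optimal design contains a singular arc, and that the density on this arc does not simply run continuously into $w_1$ or $w_2$. These two global facts are the main work of this paper. We know of no earlier proof of chattering for an optimal regression design.

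*Notations.* Statements about $w$ hold almost everywhere. The vectors $e_0,\dots,e_{m-1}$ are the standard basis of $\mathbf R^m$, and $e=e_{m-1}$. The matrix $F$ is defined by $Fe_j=e_{j-1}$, $Fe_0=0$. The order of symmetric matrices is written $\preceq$. Finally,

$$c_m=\frac1{2\pi}\int_{\mathbf R}\frac{d\xi}{1+\xi^{2m}}=\frac1{2m\sin(\pi/2m)} .$$

**2. The main theorem.** We first state the result, and then deduce it from four theorems that are proved in later sections. "For small $h$" means for all $h$ below a positive bound depending on $m,w_1,w_2$.

**Definition 1.** A function $w$ *chatters* at $a$ if there are disjoint open intervals, converging monotonically to $a$, on which $w$ equals $w_1$ and $w_2$ alternately.

No version of such a function is piecewise continuous or of bounded variation.

**Main theorem.** *Let $0<w_1<1<w_2<\infty$, let $w_h$ solve (1.4), and put $r_h(t)=\mathfrak R_{w_hmh}(t,t)$.*

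(a) *Let $m\ge1$. For small $h$, the largest interval around $1/2$ on which $r_h$ is constant is $[a_h,1-a_h]$, where $a_h/h$ is bounded and bounded away from zero. On this interval $w_h$ is real analytic. As $h\to0$, we have $w_h\to1$ uniformly on compact subsets of $(0,1)$, and*

$$h\,r_h(1/2)\to c_m,\qquad h\,r_h(0)\to c_m\Big(1+\frac{2m-1}{w_2}\Big).$$

(b) *Let $m=2$. For small $h$, there is an infinite sequence $0=t_0<t_1<\cdots$ converging to $a_h$ such that*

$$w_h=w_2\ \text{ on }(t_{2j},t_{2j+1}),\qquad w_h=w_1\ \text{ on }(t_{2j+1},t_{2j+2}),\qquad j\ge0 .$$

*As $j\to\infty$, the ratio $(a_h-t_{j+2})/(a_h-t_j)$ has a limit in $(0,1)$. On $[a_h,1-a_h]$ we have $w_1<w_h<w_2$ and*

$$w_h(t)=10P(t/h)^2-9\lambda,$$

*for a constant $\lambda$ and a solution $P$ of the Weierstrass equation $P''=6(P^2-\lambda)$.*

(c) *For every even $m$ and every $w_1$, there is a nonempty open interval of values of $w_2$ for each of which $w_h$ chatters at some point for small $h$.*

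We do not settle whether chattering occurs for odd $m\ge3$, or for every $w_2$ when $m\ge4$ is even.

To set up the proof, put $x=t/h$ and $T=1/h$, and regard $w$ as a function on $[0,T]$ with integral $T$. Then

$$(2.1)\qquad g(x):=h\,\mathfrak R_{wmh}(hx,hx)=\max\Big\{u(x)^2:\ \int_0^T\big(wu^2+|u^{(m)}|^2\big)\le1\Big\}.$$

Let $y^TA(x)y$ and $y^TB(x)y$ be the minima of this integral, taken over $[0,x]$ and over $[x,T]$ respectively, subject to $(u,\dots,u^{(m-1)})(x)=y$. By linear-quadratic control theory [2], $A(0)=B(T)=0$ and

$$(2.2)\qquad\begin{aligned}A'&=w\,e_0e_0^T-F^TA-AF-Aee^TA,\\ -B'&=w\,e_0e_0^T+F^TB+BF-Bee^TB .\end{aligned}$$

Moreover, (2.1) gives

$$(2.3)\qquad g=e_0^T\Sigma e_0,\qquad \Sigma=(A+B)^{-1}.$$

A *trajectory* is any solution $(w,A,B)$ of (2.2) on an interval, with $w$ locally bounded, $A,B$ symmetric, and $A+B$ positive definite. Its *state* is $(A,B)$, and $g,\Sigma$ are defined by (2.3). It is *bounded* if $w,A,B,\Sigma$ are. The design $w=1$ on the whole line gives the *stationary* trajectory. It has a constant state $(\tilde A,\tilde B)$ and $g=c_m$.

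An *extremal* with *level* $c$ is a trajectory with $w_1\le w\le w_2$ such that, with $v=c-g$,

$$(2.4)\qquad w=w_1\ \text{ where }v>0,\qquad w=w_2\ \text{ where }v<0 .$$

By (1.5), the optimal design gives an extremal on $[0,T]$, which we call the *optimal extremal*. Its level lies between $\min g$ and $\max g$.

Convergence of trajectories means local weak\* convergence of $w$ and locally uniform convergence of the state. For extremals, it includes convergence of $c$ and of the parameter $w_2$. Uniformly bounded sequences have convergent subsequences, by the Arzelà–Ascoli theorem, and both (2.2) and (2.4) pass to the limit.

In Section 3 we show that $g,\dots,g^{(2m-1)}$ are analytic functions of the state, and that

$$(2.5)\qquad (-1)^m v^{(2m)}=2g\,(w-\varphi),$$

where $\varphi$ is another analytic function of the state. At the stationary state, $\varphi=1$. A point is *flat* if $v=v'=\dots=v^{(2m-1)}=0$ there, and *slack* if $w_1<\varphi<w_2$ there.

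The first theorem is local. Its parts (ii) and (iii) are versions of the classical facts in [10, 12, 13, 17], in the form needed here.

**Theorem 1.** (i) *Let a uniformly bounded sequence of extremals converge to one for which $x_0$ is slack and $v=0$ near $x_0$. Then all but finitely many of them have $v=0$ on a fixed neighborhood of $x_0$.*

(ii) *Let $m$ be even, and let $I$ be a compact interval of slack points of an extremal. If $v$ vanishes on a subinterval of $I$ but not on all of $I$, then $w$ chatters at a point of $I$.*

(iii) *If, moreover, $m=2$, $I=[x_0,x_1]$, and $[a,x_1]$ with $x_0<a<x_1$ is a maximal subinterval on which $v=0$, then the zeros of $v$ in $[x_0,a)$ are simple and form a sequence $z_j\uparrow a$. The ratio $(a-z_{j+2})/(a-z_j)$ has a limit in $(0,1)$.*

The second theorem produces the singular arc.

**Theorem 2.** (i) *For every $\varepsilon>0$ there is a $K$ with the following property. If $T\ge2K$, the optimal extremal has $|c-c_m|\le\varepsilon$, and on $[K,T-K]$ it has $v=0$ and a state within $\varepsilon$ of the stationary one. The choice of $K$ is uniform for $w_2$ in compact subsets of $(1,\infty)$.*

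(ii) *As $T\to\infty$, the optimal extremals converge to a bounded extremal on $[0,\infty)$ with level $c_m$, called the boundary layer. It depends continuously on $w_2$, and satisfies*

$$(2.6)\qquad g(0)=c_m\big(1+(2m-1)/w_2\big).$$

The last two theorems concern the way in which the singular arc ends.

**Theorem 3.** *Let $m=2$, and let $[a,\infty)$ be the largest half-line on which the boundary layer has $v=0$. Then all points of $[a,\infty)$ are slack, and no flat point in $[0,a)$ has $w_1\le\varphi\le w_2$.*

**Theorem 4.** *For every $m$ and $w_1$, there is a nonempty open interval of values of $w_2$ for which the boundary layer has a compact interval $I\subset(0,\infty)$ of slack points such that $v$ vanishes on a subinterval of $I$ but not on all of $I$.*

*Proof of the main theorem.* (a) By Theorem 2 (i) and symmetry, the largest interval around $T/2$ on which $v=0$ is $[a_T,T-a_T]$, with $a_T$ bounded. By (2.6) and the convergence to the boundary layer, $a_T$ is bounded away from zero. On this interval (2.5) gives $w=\varphi$. Thus (2.2) becomes an autonomous analytic system, and $w$ is analytic. The three limits follow from Theorem 2.

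(b) By (2.6), the point $a$ of Theorem 3 is positive. Choose $x_0\in(0,a)$ so that all points of $[x_0,\infty)$ are slack for the boundary layer. By Theorem 2 and compactness, the optimal extremal has two properties for large $T$: all points of $[x_0,T/2]$ are slack, and no flat point in $[0,x_0]$ has $w_1\le\varphi\le w_2$.

The point $a_T$ is flat, with $\varphi(a_T)=w(a_T+)\in[w_1,w_2]$. Hence $a_T>x_0$, and Theorem 1 (iii) describes the zeros of $v$ in $[x_0,a_T)$.

There are only finitely many zeros in $[0,x_0]$. Indeed, an accumulation point of zeros would be flat, so it would have $\varphi\notin[w_1,w_2]$. By (2.5), $v^{(4)}$ would have a strict sign nearby, and by Taylor's formula that zero would be isolated.

Since $v(0)<0$, the rule (2.4) now gives the stated alternation. The formula for $w$ on $[a_T,T-a_T]$ is (6.3) below.

(c) Take $w_2$ as in Theorem 4. By Theorems 2 (ii) and 1 (i), the properties of $I$ hold for the optimal extremal when $T$ is large. Now apply Theorem 1 (ii). $\square$

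*Remark* 1. For $m=1$ and small $h$, the optimal design has exactly two jumps. Take $w=w_2$ within distance $a$ of the endpoints of $[0,T]$ and $w=\beta^2$ elsewhere. Here $\sqrt{w_2}\tanh(a\sqrt{w_2})=\beta$, and $\beta^2\in(w_1,1)$ is chosen to give total mass $T$. Then $A=B=\beta$ in the middle, and $A<\beta<B$ on $[0,a)$. Since $g'=(A-B)/(A+B)$, the rule (1.5) holds.

**3. The Riccati equations.** This section contains the bounds and identities used throughout. For a design on $[0,T]$ with $T\ge1$,

$$(3.1)\qquad 0\preceq A,B\preceq C\Big(1+\sup_{|I|=1}\int_Iw\Big)\mathcal I,\qquad \Sigma\preceq \frac C{w_1}\mathcal I,$$

where $C$ depends only on $m$. For the first bound, test with a Taylor polynomial times a cutoff function. The second is the Sobolev inequality on a unit interval. In particular, the optimal extremals are bounded uniformly in $T$.

For any trajectory, put $F_B=F-ee^TB$. From (2.2),

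$$(3.2)\qquad \Sigma'=F_B\Sigma+\Sigma F_B^T+ee^T=(F+ee^TA)\Sigma+\Sigma F_B^T .$$

Introduce the $2m\times2m$ matrices

$$\Gamma=\begin{pmatrix}\mathcal I\\ A\end{pmatrix}\Sigma\,\begin{pmatrix}\mathcal I&-B\end{pmatrix},\qquad L=\begin{pmatrix}F&ee^T\\ w\,e_0e_0^T&-F^T\end{pmatrix}.$$

Equations (2.2) and (3.2) give $\Gamma'=L\Gamma+\Gamma L^T$. For $(y,p)\in\mathbf R^m\times\mathbf R^m$, use the coordinates

$$\zeta_j=y_j,\qquad \zeta_{2m-1-j}=(-1)^{m-1-j}p_j,\qquad 0\le j<m .$$

In these coordinates, $L$ is the companion matrix of $u^{(2m)}=(-1)^{m-1}wu$. Let $(g_{ij})$, $0\le i,j<2m$, be the symmetric part of $\Gamma$ in the same coordinates. Its entries are polynomials in those of $A,B,\Sigma$. We have $g_{00}=g$ and

$$(3.3)\qquad g_{ij}'=g_{i+1,j}+g_{i,j+1},\qquad\text{where}\quad g_{2m,j}=g_{j,2m}:=(-1)^{m-1}w\,g_{0j}.$$

Hence $g^{(k)}=\sum_i\binom ki g_{i,k-i}$ for $k\le2m$. This proves (2.5), with

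$$\varphi=\frac{(-1)^m}{2g}\sum_{i=1}^{2m-1}\binom{2m}i g_{i,2m-i}.$$

**Lemma 1.** *Let $H=\sum_{i=1}^{2m-1}(-1)^{m-i}g_{i,2m-i}$. Along an extremal, $H-w\,(g-c)$ is constant. Moreover, $H=0$ when $A=0$, and $H=-(2m-1)c_m$ at the stationary state.*

*Proof.* By (3.3), the sum for $H'$ telescopes to $wg'$. By (2.4), $w(g-c)$ is a piecewise linear function of $g$, and its derivative is also $wg'$.

If $A=0$, then $\Gamma=\left(\begin{smallmatrix}\Sigma&-\mathcal I\\0&0\end{smallmatrix}\right)$, so every term of $H$ vanishes. At the stationary state, (3.3) gives $g_{i,2m-i}=(-1)^ig_{0,2m}=(-1)^{i+m-1}c_m$. $\square$

The next identity is an instance of the monotonicity used in turnpike theory; see Rockafellar [14].

**Lemma 2.** *For two trajectories $(w,A,B)$ and $(\hat w,\hat A,\hat B)$, put*

$$\Delta=B-\hat B,\qquad V=\operatorname{tr}\Delta(\Sigma-\hat\Sigma),\qquad D=e^T\Delta(\Sigma+\hat\Sigma)\Delta e\ge0 .$$

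*Then*

$$(3.4)\qquad -V'=(w-\hat w)(g-\hat g)+D .$$

*If $D=0$ on an interval, then $B=\hat B$ and $w=\hat w$ there.*

*Proof.* Subtracting the Riccati equations gives

$$\begin{aligned}-\Delta'-(w-\hat w)e_0e_0^T&=F_B^T\Delta+\Delta F_B+\Delta ee^T\Delta\\&=F_{\hat B}^T\Delta+\Delta F_{\hat B}-\Delta ee^T\Delta .\end{aligned}$$

Together with (3.2), these two expressions yield

$$\begin{aligned}(\operatorname{tr}\Delta\Sigma)'&=e^T\Delta e-e^T\Delta\Sigma\Delta e-(w-\hat w)g,\\ (\operatorname{tr}\Delta\hat\Sigma)'&=e^T\Delta e+e^T\Delta\hat\Sigma\Delta e-(w-\hat w)\hat g,\end{aligned}$$

and (3.4) follows.

If $D\equiv0$, then $\Delta e_{m-1}\equiv0$. If also $\Delta e_k\equiv0$ for some $k\ge1$, applying the equation for $\Delta'$ to $e_k$ gives $\Delta e_{k-1}\equiv0$. So $\Delta\equiv0$, and then $w=\hat w$. $\square$

**4. The local behavior at slack points.** Here we prove Theorem 1. On a compact interval of slack points, (2.4) and (2.5) give constants $M,\delta>0$ with

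$$(4.1)\qquad |v^{(2m)}|\le M,\qquad (-1)^m v\,v^{(2m)}\le-\delta|v| .$$

That such inequalities force small solutions to vanish is an idea going back to Berkovitz and Pollard [4] and Bernis [5].

**Lemma 3.** *There is an $\varepsilon_0=\varepsilon_0(m,M,\delta)>0$ such that, if $v\in W^{2m,\infty}$ satisfies (4.1) and $|v|\le\varepsilon_0r^{2m}$ on $(x-r,x+r)$, then $v(x)=0$.*

*Proof.* The conditions (4.1) are invariant under $v\mapsto r^{-2m}v(x+r\,\cdot)$, so let $x=0$ and $r=1$. Suppose $|v|\le\varepsilon\le1$. Interpolation gives $|v^{(k)}|\le C\varepsilon^{1-k/2m}$. Take a smooth $\eta\ge0$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Integration by parts gives, for certain constants $\beta_k$,

$$(-1)^m\!\int\eta\,v\,v^{(2m)}=\int\eta\,|v^{(m)}|^2+\sum_{k<m}\beta_k\int\eta^{(2m-2k)}|v^{(k)}|^2\ \ge\ -C\varepsilon^{1+1/m}.$$

By (4.1), $\int_{-1/2}^{1/2}|v|\le C\varepsilon^{1+1/m}$.

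On an interval $I$ of length $\ell$, comparison with a Taylor polynomial shows that $\sup_I|v|\le C(\ell^{-1}\int_I|v|+M\ell^{2m})$. With $\ell^{2m+1}=\varepsilon^{1+1/m}$, we obtain

$$\sup_{|x|\le1/2}|v|\le C\varepsilon^{(2m+2)/(2m+1)}.$$

For a small enough $\varepsilon=\varepsilon_0$, this is at most $4^{-m}\varepsilon_0$. The hypothesis therefore holds again with $r=1/2$. By iteration, $|v(0)|\le4^{-mj}\varepsilon_0$ for every $j$. $\square$

*Proof of Theorem* 1. (i) On a fixed neighborhood of $x_0$, the functions $v$ eventually satisfy (4.1) with common constants, and they tend to zero uniformly. Apply Lemma 3.

(ii) Take a maximal subinterval on which $v=0$. It has an endpoint $a$ beyond which $I$ continues, say the left one. For $x<a$,

$$(4.2)\qquad v(x)=\int_x^a\frac{(y-x)^{2m-1}}{(2m-1)!}\,v^{(2m)}(y)\,dy .$$

Suppose that $v\ge0$ on a left neighborhood of $a$. Since $m$ is even, (4.1) gives $v^{(2m)}<0$ where $v>0$. Also, $v^{(2m)}=0$ almost everywhere on the zero set of $v$. Then (4.2) gives $v\le0$, so $v=0$ on that neighborhood, contrary to maximality. The case $v\le0$ is excluded in the same way. So $v$ takes both signs in every left neighborhood of $a$, and $w$ chatters by (2.4).

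(iii) The function $W=v'v''-vv'''$ vanishes at $a$, and

$$W'=|v''|^2-vv^{(4)}\ge|v''|^2 .$$

By maximality, $W<0$ on $[x_0,a)$. Thus $v'v''<0$ at every zero there, and these zeros are simple. By the proof of (ii), they form a sequence $z_j\uparrow a$.

Put $\tau_j=a-z_j$ and $v_j(\xi)=\tau_j^{-4}v(z_j+\tau_j\xi)$. For large $j$, these functions are bounded in $W^{4,\infty}(0,2)$ and vanish on $[1,2]$. Let $u$ be a $C^3$ limit of a subsequence, extended by zero to $[0,\infty)$. Then $u(0)=0$ and $-M_1\le u^{(4)}\le M_2$, with

$$u^{(4)}=-M_1\ \text{ where }u>0,\qquad u^{(4)}=M_2\ \text{ where }u<0 .$$

Here $M_1=2c(\varphi(a)-w_1)$ and $M_2=2c(w_2-\varphi(a))$. The function $u$ does not vanish on any left neighborhood of $1$, since by Lemma 3 some $v_j$ would then do so too. The preceding arguments therefore apply to $u$: its zeros in $[0,1)$ are simple and accumulate at $1$.

Let $u,\hat u$ be two such limits with $u'(0)\hat u'(0)>0$. Choose $r>0$ so that $d=u-r^{-4}\hat u(r\,\cdot)$ has $d'(0)=0$. Since $d(0)=0$ and $d\,d^{(4)}\le0$,

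$$\int_0^\infty|d''|^2=\int_0^\infty d\,d^{(4)}\le0 .$$

Hence $d=0$, and comparison of the supports gives $r=1$. The sign of $v'(z_j)$ alternates, so $v_{2j}$ and $v_{2j+1}$ both converge. Their first positive zeros converge to points of $(0,1)$. Since the first positive zero of $v_j$ is $1-\tau_{j+1}/\tau_j$, the ratio $\tau_{j+2}/\tau_j$ has a limit in $(0,1)$. $\square$

**5. The interior and the boundary layer.** The proof of Theorem 2 rests on a Liouville property.

**Lemma 4.** *Let $V$ and $D$ compare a bounded trajectory on $\mathbf R$ with the stationary one.*

(i) *If $\int_{\mathbf R}D<\infty$, the state tends to the stationary state at $\pm\infty$.*

(ii) *If $(w-1)(g-c_m)\ge0$, the trajectory is stationary.*

*Proof.* Suppose first that $D\equiv0$. By Lemma 2, $B=\tilde B$ and $w=1$. By (3.2), $X=\Sigma-\tilde\Sigma$ is a bounded solution on $\mathbf R$ of $X'=F_{\tilde B}X+XF_{\tilde B}^T$. The eigenvalues of $F_{\tilde B}$ have negative real parts, because $y'=F_{\tilde B}y$ describes the decaying minimizers on a half-line. So $X=0$, and the trajectory is stationary.

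In case (i), every limit of translates towards $\pm\infty$ has $D\equiv0$, which proves the claim. In case (ii), $V$ is bounded, so (3.4) gives $\int D<\infty$. By (i), $V(\pm\infty)=0$, and then (3.4) gives $D\equiv0$. $\square$

*Proof of Theorem* 2. (i) Put $\delta=\min(1-w_1,w_2-1)$. By (2.4), $(w-1)(g-c)\ge\delta|g-c|$. Compare the optimal extremal with the stationary trajectory, and integrate (3.4). Since $\int_0^T(w-1)=0$, we may replace $c_m$ by $c$ in the integral. This gives

$$(5.1)\qquad \int_0^T\big(\delta|g-c|+D\big)\le V(0)-V(T)\le C,$$

with $C$ independent of $T$, by (3.1).

Take any sequence of optimal extremals with $w_2$ in a compact subset of $(1,\infty)$, and any points $x_n$ with $x_n\to\infty$ and $T_n-x_n\to\infty$. Translate $x_n$ to the origin. A subsequence converges to a bounded extremal on $\mathbf R$, for which the integral in (5.1), taken over $\mathbf R$, is finite.

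By Lemma 4 (i), this limit has $g\to c_m$ at infinity, so its level is $c=c_m$. By Lemma 4 (ii), it is stationary. Thus it has $v\equiv0$ and $\varphi\equiv1$, and Theorem 1 (i) gives $v_n(x_n)=0$ far enough along the subsequence. Since the sequences were arbitrary, (i) follows.

(ii) By (i), every subsequential limit as $T\to\infty$ is a bounded extremal on $[0,\infty)$ with level $c_m$ and $A(0)=0$, whose state tends to the stationary one.

There is only one such extremal. For two of them, (2.4) gives $(w-\hat w)(g-\hat g)\ge0$, so $V$ is nonincreasing. Also $V(\infty)=0$, and

$$V(0)=-\operatorname{tr}\big(\Delta B^{-1}\Delta\hat B^{-1}\big)(0)\le0 .$$

Hence $D\equiv0$, so $w=\hat w$ and $B=\hat B$. Then $A=\hat A$ by (2.2).

This uniqueness gives the convergence as $T\to\infty$. Together with the uniformity in (i), it also gives continuity in $w_2$. Finally, Lemma 1, evaluated at $0$ and at $\infty$, shows that $w(g-c_m)$ takes the value $(2m-1)c_m$ at $0$. This is positive, so $w=w_2$ near $0$, and (2.6) follows. $\square$

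**6. The cubic boundary layer.** In this section $m=2$, and we prove Theorem 3. We have

$$H=g_{22}-2g_{13},\qquad \varphi=\frac{3g_{22}+4g_{13}}g,$$

and, by the definition of $\Gamma$,

$$\tfrac12(A-B)\Sigma=\begin{pmatrix}-g_{03}&-g_{13}\\ g_{02}&g_{12}\end{pmatrix},\qquad g_{22}=-e^TA\Sigma Be .$$

*Flat points.* At a flat point of any extremal, $g=c$, $g_{01}=0$, $g_{02}=-g_{11}$ and $g_{03}=-3g_{12}$. Put $b=1/c$, $P=bg_{11}>0$ and $Q=2bg_{12}$. Then $\Sigma=c\operatorname{diag}(1,P)$, and

$$(6.1)\qquad A=\begin{pmatrix}\frac{b+3Q}2&-P\\ -P&\frac{b+Q}{2P}\end{pmatrix},\qquad B=\begin{pmatrix}\frac{b-3Q}2&P\\ P&\frac{b-Q}{2P}\end{pmatrix}.$$

It follows that $g_{13}=cP^2$ and $g_{22}=cP^2-c(b^2-Q^2)/(4P)$. By Lemma 1, $H$ has the same value at all flat points. Writing this value as $-3c\lambda$, we find

$$(6.2)\qquad Q^2=4P^3-12\lambda P+b^2,\qquad \varphi=10P^2-9\lambda .$$

On an interval of flat points, (3.3) and (2.5) give

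$$(6.3)\qquad P'=Q,\qquad Q'=6(P^2-\lambda),\qquad w=10P^2-9\lambda .$$

Conversely, substitution in (2.2) shows that a solution of (6.2) and (6.3) with $P>0$ defines, through (6.1), a trajectory with $g\equiv c$.

For the boundary layer, $b^2=c_2^{-2}=8$, and $\lambda=1$ by Lemma 1. So at its flat points

$$(6.4)\qquad Q^2=4(P-1)^2(P+2).$$

The stationary state is $(P,Q)=(1,0)$. From any other point of (6.4) with $P>0$, the solution $P$ of (6.3) tends monotonically to $1$. It does so as $x\to\infty$ if $Q(P-1)<0$, and as $x\to-\infty$ if $Q(P-1)>0$.

*Proof of Theorem* 3. We begin with the second assertion. Suppose that $x_*<a$ is flat and $w_1\le\varphi(x_*)\le w_2$.

If $Q(P-1)\le0$ at $x_*$, then (6.3) defines an extremal on $[x_*,\infty)$ with $g\equiv c$, since its density moves monotonically from $\varphi(x_*)$ to $1$. Compare it with the boundary layer. The function $V$ is nonincreasing and vanishes at $x_*$ and at $\infty$. By Lemma 2, the two extremals coincide, contrary to the definition of $a$.

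If $Q(P-1)>0$, then (6.3) defines a nonstationary trajectory on $(-\infty,x_*]$ with $g\equiv c$. Comparing it with the stationary trajectory gives $V(x_*)=-\int_{-\infty}^{x_*}D<0$. Comparing the boundary layer with the stationary trajectory on $[x_*,\infty)$ gives $V(x_*)\ge0$. Both values are computed from the same state, so this case is impossible too.

We turn to the first assertion. On $[a,\infty)$, the function $\varphi=w$ tends monotonically to $1$. It therefore suffices to exclude that $\kappa:=\varphi(a)$ equals $w_1$ or $w_2$. Assume that it does.

From now on, $P$, $Q$ and $R=6(P^2-1)$ denote values at $a$. Then $P^2>9/10$, with $P<1$ if $\kappa=w_1$ and $P>1$ if $\kappa=w_2$. Since $Q^2+PR=(P-1)(10P^2+10P-8)$,

$$(6.5)\qquad -Q,\quad R,\quad Q^2+PR\quad\text{all have the sign of }P-1 .$$

*The adjacent arc.* To the right of $a$ we have $g_{23}=g_{13}'$, so $g_{23}(a)=2cPQ$. By (3.3), $(g\varphi)'=10g_{23}-4wg_{01}$, and hence $\varphi'(x)\to20PQ$ as $x\to a$.

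If $\kappa=w_1$, it follows that $\varphi<w_1$ just to the left of $a$. There, (2.5) and (4.2) give $v>0$, so $w=w_1$. If $\kappa=w_2$, they give $v<0$ and $w=w_2$. Let $(l,a)\subset(0,a)$ be the largest interval ending at $a$ on which $v\ne0$. On it, $w=\kappa$. We show that $l=0$.

On $(l,a)$, repeated use of (3.3) gives

$$g^{(5)}=20g_{23}-6\kappa g',\qquad g^{(7)}=-20\kappa(g_{12}+3g_{03})-6\kappa g''',$$

$$(6.6)\qquad g^{(9)}+12\kappa g^{(5)}-64\kappa^2g'=0 .$$

Since $w$ is continuous at $a$, so are the derivatives $g_{ij}'$, and these may be evaluated from the right. Thus the left derivatives of $g-c$ at $a$ vanish through order four, and those of orders five to eight are

$$40cPQ,\qquad 40c(Q^2+PR),\qquad 80\kappa cQ,\qquad 80\kappa cR .$$

Put $\omega=(4\kappa)^{1/4}$, $s=\omega(a-x)$, $\rho=\sqrt\kappa/P$, and

$$N(s)=2\cosh s+2\cos s+\cosh s\cos s-5=\frac{20\,s^8}{8!}+O(s^{12}).$$

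The function $N$ solves $N^{(9)}+3N^{(5)}-4N'=0$, which is (6.6) in the variable $s$. Matching initial values gives, on $[l,a]$,

$$(6.7)\qquad \frac{g-c}c=-\frac{2PQ}{\omega^5}\,(N'''+\rho N')+\frac{2(Q^2+PR)}{\omega^6}\,N''+\frac R{\omega^4}\,N .$$

*The signs in* (6.7). We have $N''=4y^2$, where

$$y=\cosh\tfrac s2\sin\tfrac s2-\sinh\tfrac s2\cos\tfrac s2,\qquad y'=\sinh\tfrac s2\sin\tfrac s2 .$$

Hence $N''\ge0$ and $N,N'>0$ for $s>0$, and $N'''\ge0$ on $[0,2\pi]$. For $s\ge2\pi$,

$$\begin{aligned}N'''+\tfrac12N'&=3\sinh s+\sin s-\tfrac52\cosh s\sin s-\tfrac32\sinh s\cos s\\&\ge3\sinh s-1-\sqrt{17/2}\,\cosh s>0 .\end{aligned}$$

By (6.5), the right side of (6.7) therefore has the strict sign of $P-1$ for $0<s\le2\pi$. If $\rho\ge1/2$, it has this sign for all $s>0$.

If $\rho<1/2$, then $\kappa=10P^2-9$ gives $P^2<12/13$, so $R<-6/13$ and $\omega^4<1$. Since $N(2\pi)>800$, the right side of (6.7) is less than $-1$ at $s=2\pi$. As $g>0$, this forces $\omega(a-l)<2\pi$.

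In either case $v(l)\ne0$. Hence $l=0$.

*The endpoint.* If $\kappa=w_1$, we have found $g(0)<c$, which contradicts (2.6).

If $\kappa=w_2$, differentiate (2.2) on $[0,a]$, where $w$ is constant:

$$A''=-(F+ee^TA)^TA'-A'(F+ee^TA),\qquad A'(0)=\kappa\,e_0e_0^T .$$

So $A'$ has rank one throughout. At $a$, its entries can be read from (6.1). Since $Q<0$ and $A\succeq0$,

$$A_{00}'=\frac{3R}2,\qquad A_{01}'=-Q,\qquad A_{11}'=\frac R{2P}-\frac{QA_{11}}P\ge\frac R{2P}.$$

Thus $\det A'=0$ implies $3R^2\le4PQ^2$. By (6.4), this says that $108(P+1)^2\le16P(P+2)$, which is false. $\square$

**7. General orders.** We now prove Theorem 4, replacing computation by a topological argument. A singular arc cannot reach the bound $w_2$ when $w_2$ is large, and it cannot reach $w_1$ when $w_2$ is close to $1$. We show that for some intermediate $w_2$, it ends without reaching either bound. Throughout, $m$ and $w_1$ are fixed.

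**Lemma 5.** *For the boundary layer, $|\varphi|$ is bounded by a constant that does not depend on $w_2$.*

*Proof.* Consider an optimal extremal with $T$ so large that $c\ge c_m/2$. Let $I$ be an interval of length $\ell\le1$ and mass $\mu=\int_Iw$. A function $u$ admissible in (2.1) has $u^2\le1/\mu$ at some point of $I$. It also has $\int_I|u'|^2\le C$, with $C=C(m,w_1)$. Hence

$$g\le 2/\mu+2C\ell\quad\text{on }I .$$

Fix $\ell$ with $2C\ell<c_m/4$. If $\mu>8/c_m$, then $g<c$ on $I$, so $w=w_1$ there and $\mu<1$. This is impossible, since $c_m\le1/2$. Thus $\mu\le8/c_m$.

Now (3.1) bounds $A$, $B$ and $\Sigma$, and with them $1/g$ and $\varphi$, in terms of $m$ and $w_1$ alone. Let $T\to\infty$. $\square$

**Lemma 6.** *If $w_2$ is close enough to $1$, the boundary layer has no point with $v=0$ and $\varphi=w_1$.*

*Proof.* Suppose that there are such points $x_n$ for a sequence of values $w_2\to1$. Extend the corresponding densities $w$ by zero to the negative axis.

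Let $\mathfrak B$ be the function with Fourier transform $(1+\xi^{2m})^{-1}$. It is even and analytic away from $0$, so it is nonzero almost everywhere. It satisfies

$$\mathfrak B(0)=\int_{\mathbf R}\big(\mathfrak B^2+|\mathfrak B^{(m)}|^2\big)=c_m .$$

Use $u=\mathfrak B(\cdot-x_n)$ in (2.1), and let $T\to\infty$. Since $g(x_n)=c_m$, we get

$$c_m\le\int_0^\infty\big(wu^2+|u^{(m)}|^2\big)\le c_m+\int_{\mathbf R}(w-1)u^2 .$$

Consequently,

$$\int_{\mathbf R}|w-1|\,u^2\le2\int_{\mathbf R}(w-1)_+\,u^2\le2(w_2-1)c_m\to0 .$$

So $x_n\to\infty$, and $w(x_n+\cdot)\to1$ locally in measure. By (3.1), a subsequence of the translates converges to a bounded trajectory on $\mathbf R$ with $w=1$. This trajectory is stationary by Lemma 4 (ii). Hence $\varphi(x_n)\to1$ along the subsequence, which contradicts $\varphi(x_n)=w_1$. $\square$

*Proof of Theorem* 4. Choose $\underline w>1$ as in Lemma 6, and $\overline w>\underline w$ larger than the bound in Lemma 5. By Theorem 2, there is a $K$ such that, for all $w_2\in[\underline w,\overline w]$, the points of $[K-1,\infty)$ are slack and have $v=0$. The functions $v$ and $\varphi$ of the boundary layers are continuous in $(x,w_2)$ on the rectangle

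$$\mathcal R=[0,K]\times[\underline w,\overline w].$$

Consider its disjoint compact subsets

$$S_1=\{v=0,\ \varphi=w_1\},\qquad S_2=\{v=0,\ \varphi=w_2\}.$$

Both miss the right side $x=K$, and by (2.6) both miss the left side $x=0$. In addition, $S_1$ misses the bottom and $S_2$ misses the top.

Fix a point on the right side and a point on the left side. They can be joined within each of the relatively open sets $U_i=\mathcal R\setminus S_i$. These sets cover $\mathcal R$, and $H_1(\mathcal R)=0$. By the Mayer–Vietoris sequence, the map

$$H_0(U_1\cap U_2)\to H_0(U_1)\oplus H_0(U_2)$$

is injective. So the two points can be joined by a path that avoids $S_1\cup S_2$.

Let $Z$ be the set of $(x,w_2)$ such that $x$ is slack and $v(\cdot,w_2)$ vanishes near $x$. By Theorem 1 (i), $Z$ is open. It contains the right side of $\mathcal R$ and misses the left side. Follow the path from the right, and let $(x^*,w_2^*)$ be its first point outside $Z$. By continuity, $v=0$ and $w_1\le\varphi\le w_2^*$ there. Thus $x^*>0$, and $x^*$ is slack because the path avoids $S_1\cup S_2$.

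Choose a compact interval $I\subset(0,\infty)$, with $x^*$ in its interior, whose points are slack for all $w_2$ near $w_2^*$. Since $(x^*,w_2^*)\notin Z$, the function $v(\cdot,w_2^*)$ is not identically zero on $I$. The same then holds for all $w_2$ near $w_2^*$.

A slightly earlier point $(x',w_2')$ of the path lies in $Z$, with $x'$ in the interior of $I$. Since $Z$ is open, $v(\cdot,w_2)$ vanishes on a subinterval of $I$ for all $w_2$ near $w_2'$. These values of $w_2$ have the required properties. $\square$
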